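\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\rE}{\mathsf{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Channels That Cannot Be Shortened: A Nearly Linear Lower Bound on the Order of Volterra Equalizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shortening of an intersymbol interference channel by a nonlinear equalizer is studied for IID binary inputs, white Gaussian noise, and a transmission with no known beginning. For every $\epsilon>0$ and every large $\nu$ we construct a channel of memory at most $\nu$ whose SNR is bounded by a (very large) constant depending only on $\epsilon$. On this channel the maximum \emph{a posteriori} (MAP) detector has bit error rate below $10^{-100}$. Yet no polynomial (Volterra) equalizer of order up to $D=\Omega(\nu/\log^5\nu)$, however long, accounts for more than a fraction $\epsilon$ of the variance of any target that depends on at most $D$ symbols. The target may be nonlinear, and the same holds for its conditional variance when some of those symbols are fed back without error. An equalizer of order $O(\nu)$ succeeds, and so does a linear equalizer with a target of length $\nu+1$. Hence the bound is tight up to the logarithmic factor. An explicit family of channels gives $D=\Omega(\sqrt\nu)$. The bounds are unconditional. They concern the mean-squared error of polynomials, not the running time of arbitrary algorithms.
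\end{abstract}

\begin{IEEEkeywords}
Intersymbol interference, channel shortening, Volterra equalization, MAP detection, decision feedback, low-degree polynomials.
\end{IEEEkeywords}

\section{Introduction}

Trellis detection on a binary intersymbol interference (ISI) channel of memory $\nu$ uses $2^\nu$ states \cite{forney,bcjr}. Channel shortening lowers this cost by filtering the output until it resembles the output of a short \emph{target} channel \cite{falconer,rusek}. The filter can be made stronger with polynomial terms, as in a Volterra equalizer \cite{benedetto}, or with feedback of earlier decisions \cite{duel}.

Venkataramani and Erden \cite{ve} found a family of linear equalizers and targets that preserve the \emph{a posteriori} probabilities exactly. These targets are in general as long as the channel. For short targets they observed a small penalty in an example. This leaves a basic question open: \emph{if the MAP detector is reliable, can a sufficiently strong equalizer always reach a short target?} For one fixed channel it can, since polynomials approximate the MAP estimate. The issue is how fast their order must grow with $\nu$ when the SNR stays bounded.

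Known hardness results do not answer this. NP-hardness of multiuser detection \cite{verdu} concerns worst-case matrices and observations, and the exponential cost of sphere decoding \cite{jalden} concerns one algorithm. For IID random matrices there is a gap between message passing and MAP estimation, which is believed to be intrinsic \cite{tanaka,reeves}. Rigorous evidence for gaps of this kind often comes from lower bounds against low-degree polynomials. Such bounds are known for planted matrix and graph models \cite{schramm,montanari,sohn}, for detection in sparse regression with a random design \cite{bandeira}, and for some models whose MMSE is unstable under noise \cite{yu}. An ISI channel differs in two ways. Its matrix is fixed and Toeplitz, and the equalizer coefficients may depend on it arbitrarily. Also, the obstacle is the interference rather than the noise. The general cumulant bound of \cite{schramm} does not see the interfering symbols and is vacuous at high SNR.

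We show that the order must in some cases be almost proportional to $\nu$. For IID binary inputs in steady state, Theorem~\ref{thm:main} gives channels of bounded SNR on which MAP detection is practically error free, while Volterra equalizers of order $\nu/(\kappa\log^5\nu)$ are practically useless, in mean-squared error, for every target with that many symbols. Here $\kappa$ does not depend on $\nu$. Order $O(\nu)$ suffices. To our knowledge, no lower bound growing with $\nu$ was previously known for ISI channels of bounded SNR.

The proof builds a dual certificate from the independent variables of the model, following the general approach of Sohn and Wein \cite{sohn}. Its terms are indexed by trees, as in the analysis of message passing \cite{montanari}. To reach nearly linear order we need two further ingredients: an exact identity that moves repeated uses of a symbol onto the noise, and a determinant bound on the sum over all trees with given vertices.

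Section~\ref{sec:optimal} bounds the error of optimal detection, and Section~\ref{sec:review} describes the equalizers and targets under study. Section~\ref{sec:lower} proves the lower bound for every channel that meets a deterministic condition. Section~\ref{sec:design} constructs such channels and states the main theorem. Its scope is discussed in Section~\ref{sec:practical}, and Section~\ref{sec:example} gives an explicit example. Three lemmas are proved in the appendices.

\subsection{Definitions and Notation}

Sequences are indexed by the integers and printed in bold. The Fourier transform of $\bs a$ is $A(\omega)=\sum_m a_me^{-\ii m\omega}$, its $\ell^2$ norm is $\|\bs a\|$, and its restriction to a set $S$ is $\bs a_S$. Convolution is denoted by $\star$ and time reversal by $\ddot{\bs a}$. For a random variable, $\|\xi\|_2=(\rE|\xi|^2)^{1/2}$. Logarithms are natural. The numbers $\kappa_1,\kappa_2,\kappa_3$ are absolute constants, as are the constants implied by $O(\cdot)$ within proofs.

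\subsection{ISI Channel Model}

The channel is
\begin{equation}
\bs y=\bs h\star\bs x+\bs w, \label{eq:channel}
\end{equation}
where $\bs h=\{h_0,\dots,h_\nu\}$ is real. The inputs $x_m$, $m\in\mathbb Z$, are IID and uniform on $\{-1,+1\}$. The noise samples are IID standard Gaussian and independent of $\bs x$. Thus the SNR is $\|\bs h\|^2\le\max_\omega|H(\omega)|^2$.

\section{Optimal Sequence Detection}
\label{sec:optimal}

We first give a condition under which optimal detection is reliable. It uses a target with $|G|^2=|H|^2+\beta$, from the equivalent family of \cite{ve}.

\begin{lem}\label{lem:map}
Suppose that $\nu\ge1$, $|H|^2\le K$ and
\begin{equation}
\rho:=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+\tfrac12|H(\omega)|^2\big)\,d\omega\Big)\ge490. \label{eq:rho}
\end{equation}
There is a constant $\kappa$, depending only on $K$, and a window of at most $\kappa\nu$ outputs with the following properties. The MAP estimate of $x_0$ from this window errs with probability below $10^{-100}$. Some polynomial of degree at most $\kappa\nu$ in the window estimates $x_0$ with mean-squared error below $10^{-100}$.
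\end{lem}

\begin{IEEEproof}
Add independent standard noise $\bs w'$ to $\bs y$ and divide by $\sqrt2$. This gives the channel $\bs h'=\bs h/\sqrt2$ with unit noise. Let $\bs g$ be the minimum-phase factor of $|G|^2=|H'|^2+1$, so that $g_0^2=\rho$.

Let $\hat{\bs x}$ be the maximum-likelihood estimate of $x_1,\dots,x_N$ from the outputs $\nu+1,\dots,N$. Put $\hat{\bs e}=(\bs x-\hat{\bs x})/2$ on these $N$ positions. For a fixed $\bs e\in\{0,\pm1\}^N$, the unobserved entries of $\bs h'\star\bs e$ involve only the first or last $\nu$ entries of $\bs e$. The observed entries therefore have energy
\[
d^2(\bs e)\ge\|\bs h'\star\bs e\|^2-K\nu=\|\bs g\star\bs e\|^2-\|\bs e\|^2-K\nu .
\]
The input is compatible with $\bs e$ with probability $2^{-\|\bs e\|^2}$. Hence $P(\hat{\bs e}=\bs e)\le2^{-\|\bs e\|^2}\exp(-d^2(\bs e)/2)$, and
\[
\rE\exp\big((\log2-\tfrac12)\|\hat{\bs e}\|^2\big)\le \exp(K\nu/2)\sum_{\bs e\in\mathbb Z^N}\exp(-\|\bs g\star\bs e\|^2/2).
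\]
Keep only the entries $1,\dots,N$ of $\bs g\star\bs e$ and sum over $e_N,e_{N-1},\dots$ in turn. Each sum has the form $\sum_{m\in\mathbb Z}\exp(-\rho(m+t)^2/2)$. By Poisson summation this is largest at $t=0$, where it is at most $1+3\exp(-245)$. Jensen's inequality gives
\[
\frac{\rE\|\hat{\bs e}\|^2}{N}\le\frac1{0.19}\Big(\frac{K\nu}{2N}+3\exp(-245)\Big)<10^{-103}
\]
for $N=\lceil10^{104}K\nu\rceil$. Some position has an error probability this small, and by stationarity we may move it to time $0$. Call the resulting decision $\hat x(\bs y+\bs w')$. The MAP decision is at least as good.

The average $u(\bs y)=\rE[\hat x(\bs y+\bs w')\,|\,\bs y]$ has mean-squared error at most $4\cdot10^{-103}$. Expand $\hat x$ in the Hermite polynomials of $N(0,3I)$. Averaging over $\bs w'$ maps these to the Hermite polynomials of $N(0,2I)$, and multiplies squared norms in degree $k$ by $(2/3)^k$. So the degree-$k$ truncation of $u$ has squared error at most $(2/3)^k$ under $N(0,2I)$.

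The density of $N(\bs m,I)$ in at most $N$ dimensions is at most $2^{N/2}\exp(\|\bs m\|^2/2)$ times that of $N(0,2I)$. Every noiseless output has $\|\bs m\|^2\le KN$. Thus $k=O(KN)$ makes the squared truncation error less than $10^{-103}$ under the law of $\bs y$ as well.
\end{IEEEproof}

\section{Review of Equalizers and Targets}
\label{sec:review}

\subsection{Linear Equalization}

The monic design minimizes $\rE((\bs g\star\bs x)_0-(\bs f\star\bs y)_0)^2$ over equalizers $\bs f$ and causal targets with $g_0=1$. The optimal target has at most $\nu+1$ taps, and the minimum is \cite{cioffi,ve}
\begin{equation}
\exp\Big(-\frac1{2\pi}\int_{-\pi}^{\pi}\log(1+|H(\omega)|^2)\,d\omega\Big)\le\frac1\rho. \label{eq:monic}
\end{equation}
Equalizers of finite length approach this value.

\subsection{Volterra Equalization}

We allow both the equalizer and the target to be nonlinear.

\begin{defn}
A \emph{design of order $D$} consists of:
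\begin{enumerate}
\item a set $S\subset\mathbb Z$ with $|S|\le D$, and a \emph{feedback set} $S_0\subseteq S$;
\item a \emph{target} $\Gamma$, which is any real function of $\bs x_S$;
\item an \emph{equalizer} $f=f(\bs x_{S_0},\bs y)$, which for each value of $\bs x_{S_0}$ is a real polynomial of degree at most $D$ in finitely many outputs.
\end{enumerate}
We write $V(\Gamma)=\rE\var(\Gamma\,|\,\bs x_{S_0})$.
\end{defn}

An equalizer that ignores the channel output can attain the error $\rE(\Gamma-f)^2=V(\Gamma)$. For a linear target without feedback, $V(\Gamma)=\|\bs g\|^2$. For $\Gamma=x_0$ with $0\notin S_0$, it equals $1$. The positions in $S$ need not be consecutive, and the length and coefficients of $f$ are unrestricted.

\section{Error of the Equalized Channel}
\label{sec:lower}

For $0<\alpha\le1/100$ put
\begin{equation}
K=\exp(7/\alpha),\qquad \gamma=\alpha/100,\qquad \delta=\alpha/(100K). \label{eq:parameters}
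\end{equation}
Our channels will pass about a fraction $\alpha$ of the band. Within that band, one symbol can be imitated by a small perturbation of many others. The following definition makes this precise.

\begin{defn}\label{def:interp}
A real even sequence $\bs c$ is an \emph{$(\alpha,B,D)$-interpolator} if:
\begin{enumerate}
\item[(I1)] $-\alpha\le C(\omega)\le1$ for all $\omega$;
\item[(I2)] the matrix $(c_{i-j})_{i,j\in A}$ has operator norm at most $\delta$ whenever $|A|\le3D$;
\item[(I3)] for some integer $n\ge1$ we have $\bs c=\sum_{d\ge1}\bs c^{(d)}$, where $c^{(d)}_m=0$ for $|m|>dn$ and
\[
|c^{(d)}_m|\le Bd^{-4}n^{-1/2},\qquad |C^{(d)}(\omega)|\le Bd^{-4}.
\]
\end{enumerate}
\end{defn}

Condition (I2) is a restricted isometry property \cite{candes}. By (I1), $C^2\le\alpha+(1-\alpha)C$. Together with (I2) this gives
\begin{equation}
\|\bs c\star\bs\lambda\|^2\le(\alpha+\delta)\|\bs\lambda\|^2 \label{eq:sparse}
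\end{equation}
for every complex $\bs\lambda$ with at most $3D$ nonzero entries.

\begin{thm}\label{thm:lower}
For every $B\ge1$ there is an $\alpha_0(B)\in(0,1/100]$ such that the following holds for $\alpha\le\alpha_0(B)$ and all $D\ge1$. If some $(\alpha,B,D)$-interpolator satisfies
\begin{equation}
|H(\omega)|^2\Big(\frac1K+\frac{(1-C(\omega))^2}{\gamma}\Big)\le1\quad\text{for all }\omega, \label{eq:condition}
\end{equation}
then every design of order $D$ for the channel \eqref{eq:channel} has
\[
\rE(\Gamma-f)^2\ge(1-4\alpha)V(\Gamma).
\]
\end{thm}

The proof occupies the rest of this section.

\subsection{Splitting the Noise}

By \eqref{eq:condition} we may write
\[
\bs w=K^{-1/2}\,\bs h\star\bs v+\gamma^{-1/2}\,\bs h\star(\bs v'-\bs c\star\bs v')+\bs w'',
\]
where $\bs v$ and $\bs v'$ are standard white Gaussian sequences and $\bs w''$ is stationary Gaussian. The three are independent of each other and of $\bs x$.

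Fix a design. Let $\set B$ be a finite set containing $S$ and the positions of all inputs that affect the outputs used by $f$. The triples $(x_j,v_j,v_j')$, $j\in\set B$, are independent, and we call them \emph{sites}. The conditional expectation of $f$ given all sites is $F(\bs z)$, where
\[
z_j=x_j+K^{-1/2}v_j+\gamma^{-1/2}\Big(v'_j-\sum_{i\in\set B}c_{j-i}v'_i\Big),\qquad j\in\set B.
\]
Here $F$ is a polynomial of degree at most $D$ whose coefficients depend only on $\bs x_{S_0}$.

Let $\partial_j$ denote differentiation in $z_j$. A formal power series in these operators acts on a polynomial as a finite sum, and $e^{\lambda\partial_j}$ is translation by $\lambda$. If $\Theta$ is such a series with coefficients depending on $\bs x$, put
\[
\ell(\Theta)=\rE[(\Theta F)(\bs z)\,|\,\bs x_S].
\]
The coefficients only multiply the result and are never differentiated. All these expressions therefore commute.

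\subsection{An Identity for One Symbol}

Let $G$ be a polynomial in one variable and $x$ a uniform sign. Both $\rE[x(\cosh\partial)G(x)]$ and $\rE[(\sinh\partial)G(x)]$ equal $(G(2)-G(-2))/4$. So, for any polynomial $\chi$, the operator
\[
\set D_j=\chi(\partial_j)(x_j\cosh\partial_j-\sinh\partial_j)
\]
satisfies
\begin{equation}
\rE_{x_j}[(\set D_j\Theta F)(\bs z)]=0 \label{eq:null}
\end{equation}
whenever $j\notin S_0$ and $\Theta$ does not involve $x_j$. We choose $\chi$ to make $\set D_j$ close to $x_j-\partial_j$.

\begin{lem}\label{lem:local}
There are a polynomial $\chi$, a probability measure $\mu$ on $\mathbb C$ and functions $a,b$ such that, as formal power series in $t$,
\[
\chi(t)\cosh t-1=\int a(\lambda)e^{\lambda t}d\mu,\qquad
1-\chi(t)\frac{\sinh t}{t}=\int b(\lambda)e^{\lambda t}d\mu,
\]
and
\begin{equation}
\int(|a|^2+K|b|^2)\,e^{1.2\alpha|\lambda|^2}d\mu\le\kappa_1\alpha^2. \label{eq:local}
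\end{equation}
\end{lem}

The proof is in Appendix~\ref{app:local}. By \eqref{eq:local}, the products of $a$ and $b$ with any polynomial in $\lambda$ are integrable. With this choice,
\begin{equation}
\set D_j=x_j-\partial_j+\set M_j^{(0)},\qquad
\set M_j^{(q)}:=\int\lambda^q\big(a(\lambda)x_j+b(\lambda)\partial_j\big)e^{\lambda\partial_j}d\mu. \label{eq:split}
\end{equation}

\subsection{Expansion over Trees}

Let $I\subset\mathbb Z$ be finite, $r\in I$ and $\bs\lambda\in\mathbb C^I$. Define
\[
\Delta_{r,I}(\bs\lambda)=\sum_{T}\ \prod_{j\in I\setminus\{r\}}\lambda_{p(j)}\,c_{j-p(j)},
\]
where $T$ runs over the trees on $I$ rooted at $r$, and $p(j)$ is the parent of $j$ in $T$. The next lemma, proved in Appendix~\ref{app:tree}, shows that these terms largely cancel.

\begin{lem}\label{lem:tree}
Assume (I3). Fix $\lambda_1,\dots,\lambda_k\in\mathbb C$ and $i_1=r$. For distinct $i_1,\dots,i_k$, let $I=\{i_1,\dots,i_k\}$ and give position $i_l$ the weight $\lambda_l$. Then
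\[
\sum_{i_2,\dots,i_k}|\Delta_{r,I}(\bs\lambda)|^2\le(\kappa_2B^2\|\bs\lambda\|^2)^{k-1}.
\]
\end{lem}

We can now express the correction term in \eqref{eq:split} as a correlation with a small random variable.

\begin{lem}\label{lem:certificate}
If $\alpha$ is small enough in terms of $B$, there are functions $\zeta_r$ of the sites, $r\in\set B$, such that:
\begin{enumerate}
\item[(i)] $\ell(\set M_r^{(0)})=\rE[F(\bs z)\zeta_r\,|\,\bs x_S]$;
\item[(ii)] $\|\sum_ru_r\zeta_r\|_2\le\kappa_3\alpha\|\bs u\|$ for every constant real vector $\bs u$;
\item[(iii)] for $r\notin S$, $\zeta_r$ does not involve $\bs x_S$; for $r\in S$, $\zeta_r=x_r\zeta_r'+\zeta_r''$, where $\zeta'_r$ and $\zeta''_r$ do not involve $\bs x_S$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
\emph{The identity.} Consider all trees $T$ rooted at $r$ whose other vertices are distinct elements of $\set B\setminus S$. Let $q_j$ be the number of children of $j$. Define $\Theta_T$ as the product of $c_{j-p(j)}$ over the edges, $\set D_j$ over the leaves other than $r$, and $\set M_j^{(q_j)}$ over the remaining vertices. By \eqref{eq:null}, $\ell(\Theta_T)=0$ unless $T=\{r\}$. Therefore $\ell(\set M_r^{(0)})=\sum_T\ell(\Theta_T)$.

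Split each $\set D_j$ into $x_j-\partial_j$ and $\set M_j^{(0)}$. The vertices carrying a factor $\set M$ form a subtree on a set $I\ni r$. Each $j\in\set B\setminus(I\cup S)$ is either absent or attached to a vertex of $I$ with the factor $x_j-\partial_j$. Writing $s_j=\sum_{i\in I}c_{j-i}\lambda_i$, we obtain
\begin{equation}
\ell(\set M_r^{(0)})=\sum_I\int\Delta_{r,I}(\bs\lambda)\,
\ell\Big(\prod_{j\in I}\big(a(\lambda_j)x_j+b(\lambda_j)\partial_j\big)e^{\lambda_j\partial_j}
\prod_{j\in\set B\setminus(I\cup S)}\big(1+s_j(x_j-\partial_j)\big)\Big)d\mu^I. \label{eq:expansion}
\end{equation}
Here and below, $r\in I$ and $I\setminus\{r\}\subseteq\set B\setminus S$.

The exponentials translate $\bs z$ by $\bs\lambda$. The same translation results from shifting $\bs v'$ by $\sqrt\gamma\,\bs\lambda$ and $\bs v$ by $\sqrt K\,\bs s$. Inside a Gaussian expectation of a polynomial, these shifts amount to multiplication by the factors
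\[
R'_j=\exp(\sqrt\gamma\lambda_jv'_j-\gamma\lambda_j^2/2),\qquad
R_j=\exp(\sqrt Ks_jv_j-Ks_j^2/2).
\]
This holds for complex shifts by analytic continuation. Differentiation in $s_j$ shows that one further $\partial_j$ contributes the factor $U_j=\sqrt Kv_j-Ks_j$. Put
\[
\xi_j=\begin{cases}
(a(\lambda_j)x_j+b(\lambda_j)U_j)R_jR'_j,& j\in I,\\
(1+s_j(x_j-U_j))R_j-1,& j\in\set B\setminus(I\cup S),\\
R_j-1,& j\in S\setminus I.
\end{cases}
\]
The factor $\ell(\cdots)$ in \eqref{eq:expansion} is then
\[
\sum_{I\subseteq A\subseteq\set B}\rE\Big[F(\bs z)\prod_{j\in A}\xi_j\,\Big|\,\bs x_S\Big].
\]
Each $\xi_j$ is a zero-mean function of site $j$. For $j\ne r$ its mean is also zero given $\bs x_S$. Given $\bs x_S$, each monomial of $F(\bs z)$ in the site variables involves at most $D$ sites. The terms with $|A|>D+1$ therefore vanish. Thus (i) and (iii) hold for
\[
\zeta_r=\sum_{|A|\le D+1}\ \sum_{I\subseteq A}\int\Delta_{r,I}(\bs\lambda)\prod_{j\in A}\xi_j\,d\mu^I .
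\]
The estimates below show that these integrals converge in $L^2$.

\emph{The norm.} Let $t=K|s_j|^2$. The Hermite expansion of $R_j$ gives
\[
\rE|R_j|^2=e^t,\qquad \rE|U_jR_j|^2=K(1+t)e^t,\qquad
\rE|(1-s_jU_j)R_j-1|^2=\sum_{m\ge2}\frac{(m-1)^2t^m}{m!}\le t^2e^t.
\]
The last sum has no term of first order in $t$, which is the purpose of the expansion. It follows that
\begin{equation}
\rE|\xi_j|^2\le e^{2K^2|s_j|^2}\times\begin{cases}
(|a(\lambda_j)|^2+K|b(\lambda_j)|^2)\,e^{\gamma|\lambda_j|^2},& j\in I,\\
|s_j|^2,& j\in\set B\setminus(I\cup S),\\
K|s_j|^2,& j\in S\setminus I.
\end{cases} \label{eq:xi}
\end{equation}

In $\sum_ru_r\zeta_r$, terms with different sets $A$ are orthogonal. For a fixed $A$, apply the Cauchy--Schwarz inequality to the sum over $(r,I)$ with the weights
\[
|I|^{-1}(1/20)^{|I|}(19/20)^{|A\setminus I|},
\]
whose total is at most $1$. Apply it also to the probability measure $\mu^I$. This gives
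\begin{equation}
\Big\|\sum_ru_r\zeta_r\Big\|_2^2\le\sum_ru_r^2\sum_I|I|\,20^{|I|}\int|\Delta_{r,I}|^2
\sum_{\substack{A\supseteq I\\|A|\le D+1}}\Big(\frac{20}{19}\Big)^{|A\setminus I|}\prod_{j\in A}\rE|\xi_j|^2\,d\mu^I. \label{eq:norm}
\end{equation}
By (I2), both $\|\bs s_A\|$ and $\|\bs s_S\|$ are at most $\delta\|\bs\lambda\|$. By \eqref{eq:sparse}, $\|\bs s\|^2\le(\alpha+\delta)\|\bs\lambda\|^2$. First bound the product of the factors $e^{2K^2|s_j|^2}$ in \eqref{eq:xi}. Then sum over all $A\supseteq I$, using $\prod(1+t_j)\le\exp\sum t_j$. The inner sum in \eqref{eq:norm} is at most
\[
\exp\Big(\big[2K^2\delta^2+\gamma+\tfrac{20}{19}(\alpha+\delta+K\delta^2)\big]\|\bs\lambda\|^2\Big)\prod_{j\in I}\big(|a(\lambda_j)|^2+K|b(\lambda_j)|^2\big).
\]
By \eqref{eq:parameters}, the quantity in square brackets is at most $1.1\alpha$.

Each set $I$ of size $k$ can be listed in $(k-1)!$ ways with $r$ first. By Lemma~\ref{lem:tree}, summing $|\Delta_{r,I}|^2$ over these sets contributes at most
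\[
\frac{(\kappa_2B^2\|\bs\lambda\|^2)^{k-1}}{(k-1)!}\le\Big(\frac{10\kappa_2B^2}{\alpha}\Big)^{k-1}e^{0.1\alpha\|\bs\lambda\|^2}.
\]
The integral now factorizes, and \eqref{eq:local} gives
\[
\Big\|\sum_ru_r\zeta_r\Big\|_2^2\le\|\bs u\|^2\sum_{k\ge1}k\,20^k\Big(\frac{10\kappa_2B^2}{\alpha}\Big)^{k-1}(\kappa_1\alpha^2)^k\le80\kappa_1\alpha^2\|\bs u\|^2
\]
as soon as $400\kappa_1\kappa_2B^2\alpha\le1$. This proves (ii).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Subtract $\rE[\Gamma\,|\,\bs x_{S_0}]$ from both $\Gamma$ and $f$. This leaves a design of order $D$ with the same error and with $V(\Gamma)=\|\Gamma\|_2^2$. It suffices to show that
\begin{equation}
|\rE\,\Gamma f|\le2\sqrt\alpha\,\|\Gamma\|_2\|f\|_2, \label{eq:goal}
\end{equation}
since then $\rE(\Gamma-f)^2\ge\|\Gamma\|_2^2-4\sqrt\alpha\|\Gamma\|_2\|f\|_2+\|f\|_2^2\ge(1-4\alpha)\|\Gamma\|_2^2$.

Let $\sigma^2=\rE[f^2\,|\,\bs x_S]$. Put $d_j=\ell(\partial_j)$ for $j\in\set B$ and $d_j=0$ otherwise. By the chain rule, $\bs d=\ddot{\bs h}\star\bs m$ with
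\[
m_i=\rE[\partial f/\partial y_i\,|\,\bs x_S]=\rE[w_if\,|\,\bs x_S].
\]
Bessel's inequality gives $\|\bs m\|\le\sigma$. Hence, by \eqref{eq:condition},
\begin{equation}
\|\bs d-\bs c\star\bs d\|\le\sqrt\gamma\,\sigma. \label{eq:band}
\end{equation}
For $r\in\set B\setminus S$, we have $d_r=\rE[F(\bs z)(x_r+\zeta_r)\,|\,\bs x_S]$ by \eqref{eq:null}, \eqref{eq:split} and Lemma~\ref{lem:certificate}(i). Parts (ii) and (iii) then give $\|\bs d_{S^c}\|\le(1+\kappa_3\alpha)\sigma$. The adjoint form of \eqref{eq:sparse} is $\|(\bs c\star\bs d)_S\|\le\sqrt{\alpha+\delta}\,\|\bs d\|$. With \eqref{eq:band} it yields
\[
\|\bs d_S\|\le\sqrt{\alpha+\delta}\,\big(\|\bs d_S\|+(1+\kappa_3\alpha)\sigma\big)+\sqrt\gamma\,\sigma .
\]
For small $\alpha$ we conclude that
\begin{equation}
\|\bs d_S\|\le1.5\sqrt\alpha\,\sigma. \label{eq:dS}
\end{equation}

Reveal the symbols in $S\setminus S_0$ one at a time. The martingale expansion of the target is $\Gamma=\sum_{r\in S\setminus S_0}u_rx_r$, where $u_r$ depends only on $\bs x_{S_0}$ and the symbols revealed before $x_r$. Its terms are orthogonal, so $\rE\|\bs u\|^2=\|\Gamma\|_2^2$. Applying \eqref{eq:null} at $r$ with $\Theta=u_r$ gives
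\begin{equation}
\rE\,\Gamma f=\rE\sum_ru_rd_r-\rE\Big[F(\bs z)\sum_ru_r(x_r\zeta'_r+\zeta''_r)\Big]. \label{eq:final}
\end{equation}
By \eqref{eq:dS}, the first term is at most $1.5\sqrt\alpha\|\Gamma\|_2\|f\|_2$ in absolute value.

For a constant vector $\bs u$ supported on $S$, Lemma~\ref{lem:certificate}(ii) reads
\[
\sum_ru_r^2\|\zeta'_r\|_2^2+\Big\|\sum_ru_r\zeta''_r\Big\|_2^2\le\kappa_3^2\alpha^2\|\bs u\|^2 .
\]
The variables $\zeta_r'$ and $\zeta_r''$ are independent of $\bs x_S$. For our random $\bs u$, orthogonality of the terms $u_rx_r$ therefore gives $\|\sum_ru_rx_r\zeta'_r\|_2\le\kappa_3\alpha\|\Gamma\|_2$. Conditioning on $\bs x_S$ gives the same bound for $\sum_ru_r\zeta''_r$. The second term of \eqref{eq:final} is thus at most $2\kappa_3\alpha\|\Gamma\|_2\|f\|_2$ in absolute value, and \eqref{eq:goal} follows for small $\alpha$. \hfill$\blacksquare$

\section{FIR Channel Design}
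\label{sec:design}

We now build channels that satisfy both \eqref{eq:rho} and \eqref{eq:condition}. Divide the spectrum into $n$ equal bands. For a real vector $\bs q$ indexed by the integers modulo $n$, let
\[
\hat q_i=\frac1n\sum_{m=0}^{n-1}q_me^{2\pi\ii mi/n}.
\]
Let $\|\bs q\|_{(k)}$ be the largest operator norm of a principal submatrix, of size at most $k$, of the $n\times n$ circulant matrix $(\hat q_{i-j})$.

\begin{defn}
A \emph{band pattern} is a vector $\bs q\in[-\alpha,1]^n$ with $q_{-m}=q_m$, with $|\hat q_i|\le20/\sqrt n$ for all $i$, and with at least $0.95\alpha n$ entries equal to $1$.
\end{defn}

\begin{lem}\label{lem:pattern}
For $n\ge100/\alpha$ and $2\le k\le n$, there is a band pattern with $\|\bs q\|_{(k)}=O(\sqrt{k/n}\,\log^{5/2}n)$.
\end{lem}

The proo, in Appendix~\ref{app:pattern}, uses the random walk of Lovett and Meka \cite{lovett}. Independently chosen bands would violate the bound on $\hat q_i$ by a factor of order $\sqrt{\log n}$.

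\begin{lem}\label{lem:channel}
There is an absolute constant $B$ with the following property. Let $\bs q$ be a band pattern with $\|\bs q\|_{(3D)}\le\delta$, and let $\nu\ge250Kn/\gamma$. Then there are an $(\alpha,B,D)$-interpolator and a real channel of memory at most $\nu$ that satisfy $|H|^2\le K$, \eqref{eq:rho} and \eqref{eq:condition}.
\end{lem}

\begin{IEEEproof}
Let $\varphi$ be the indicator of $[-1/2,1/2]$ convolved with a fixed smooth even probability density supported on $[-0.01,0.01]$. Write $\hat\varphi(u)=\int\varphi(t)e^{2\pi\ii tu}dt$. Set
\[
C(\omega)=\sum_{m\in\mathbb Z}q_m\,\varphi\Big(\frac{n\omega}{2\pi}-m\Big),\qquad\text{so that}\qquad c_i=\hat q_i\,\hat\varphi(i/n).
\]
The integer translates of $\varphi$ sum to $1$, which gives (I1).

Let $\bs\lambda$ have at most $3D$ nonzero entries, and let $\Lambda$ be its transform. Then
\[
\frac1{2\pi}\int_{-\pi}^{\pi}C|\Lambda|^2d\omega=\int\varphi(t)\,\frac1n\sum_{m=0}^{n-1}q_m\Big|\Lambda\Big(\frac{2\pi(m+t)}n\Big)\Big|^2dt .
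\]
For fixed $t$, the samples of $\Lambda$ form the DFT of the vector obtained by modulating $\bs\lambda$ and folding it modulo $n$. That vector also has at most $3D$ nonzero entries. So the inner sum is at most, in absolute value, $\delta$ times the same sum with $q_m\equiv1$. Integrating over $t$ gives the bound $\delta\|\bs\lambda\|^2$. This is (I2).

Take a smooth even partition of unity $\sum_{d\ge1}\eta_d=1$, with $\eta_d$ supported on $d-2\le|u|\le d$ and with uniformly bounded derivatives. Put $\psi_d=\eta_d\hat\varphi$ and $c^{(d)}_i=\hat q_i\psi_d(i/n)$. Since $\hat\varphi$ is a Schwartz function,
\[
|\psi_d|=O(d^{-4}),\qquad |\hat\psi_d(t)|=O\big(d^{-4}/(1+t^2)\big).
\]
Poisson summation gives $C^{(d)}(\omega)=\sum_{m\in\mathbb Z}q_m\hat\psi_d(m-n\omega/2\pi)$. Both bounds in (I3) follow.

Let $\Omega_\theta$ be the set of $\omega$ for which $n\omega/2\pi$ lies within $\theta$ of an integer $m$ with $q_m=1$. Then $C=1$ on $\Omega_{0.49}$. Define $|H|^2$ as $K$ times the $\nu$th Fej\'er mean of the indicator of $\Omega_{0.48}$. This is an even trigonometric polynomial of degree at most $\nu$ with values in $[0,K]$. Spectral factorization provides a real $\bs h$.

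The Fej\'er kernel has mass at most $50n/\nu\le\gamma/(5K)$ outside $|\omega|\le0.02\pi/n$. Hence $|H|^2\le\gamma/5$ outside $\Omega_{0.49}$. As $(1-C)^2\le4$, condition \eqref{eq:condition} holds everywhere. Likewise $|H|^2\ge K/2$ on $\Omega_{0.47}$, so
\[
\log\rho\ge0.94\cdot0.95\,\alpha\log(K/4)>6.2>\log490 .
\]
\end{IEEEproof}

Combining these results gives our main theorem.

\begin{thm}\label{thm:main}
For every $\epsilon>0$ there is a constant $\kappa$ with the following property. For every $\nu\ge\kappa$ there is a real channel \eqref{eq:channel}, with memory at most $\nu$ and $\max_\omega|H(\omega)|^2\le\kappa$, such that:
\begin{enumerate}
\item[(a)] every design of order $D\le\nu/(\kappa\log^5\nu)$ has $\rE(\Gamma-f)^2\ge(1-\epsilon)V(\Gamma)$;
\item[(b)] MAP detection of $x_0$ from a window of at most $\kappa\nu$ outputs errs with probability below $10^{-100}$;
\item[(c)] a Volterra equalizer of order at most $\kappa\nu$, without feedback, estimates $x_0$ with mean-squared error below $10^{-100}$;
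\item[(d)] a linear FIR equalizer with a monic target of length at most $\nu+1$ has mean-squared error below $1/400$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Take $B\ge1$ from Lemma~\ref{lem:channel}. Set $\alpha=\min(\alpha_0(B),\epsilon/4)$ and $n=\lfloor\gamma\nu/(250K)\rfloor$. Lemma~\ref{lem:pattern} gives a band pattern with $\|\bs q\|_{(3D)}\le\delta$ for some $D$ of order $\delta^2n/\log^5n$. Choose the channel by Lemma~\ref{lem:channel}. Part (a) is Theorem~\ref{thm:lower}, parts (b) and (c) are Lemma~\ref{lem:map}, and part (d) follows from \eqref{eq:monic}. All constants depend only on $\epsilon$.
\end{IEEEproof}

\section{Practical Considerations}
\label{sec:practical}

Part (a) limits the degree of the equalizer and the number of symbols in the target simultaneously. Parts (c) and (d) show that raising either one to $O(\nu)$ defeats the bound. A trellis with $D$ symbols on each branch has $2^D$ branches per section. A general Volterra kernel of order $D$ on $\nu\ge D$ samples has at least $2^D$ coefficients. By these conventional counts, a successful design for our channels costs $2^{\Omega(\nu/\log^5\nu)}$.

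\begin{rmk}
The feedback symbols in Theorem~\ref{thm:main} are correct, and $f$ may depend on them arbitrarily. The theorem therefore covers a separate equalizer for each trellis state, as in reduced-state detection \cite{duel}, and up to $D$ training symbols in any positions. It does not cover a receiver that knows all $\nu$ preceding symbols, as at the start of a zero-padded frame. By part (d), such a receiver can estimate the next symbol accurately.
\end{rmk}

\begin{rmk}
We bound the mean-squared equalization error. We do not bound the error rate of a slicer or sequence detector placed after the equalizer, or the running time of general algorithms. Low-degree bounds are evidence of computational hardness, but the general conjecture that they imply it has counterexamples \cite{mao}.
\end{rmk}

\begin{rmk}
The peak SNR is of order $\exp(7/\alpha)$, with $\alpha$ small. It is independent of $\nu$ but far above any operating SNR, and $\nu$ must be correspondingly large. The theorem rules out a shortening guarantee that holds uniformly over channels of bounded SNR. It does not predict the behavior of a given recording or radio channel.
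\end{rmk}

\section{Examples}
\label{sec:example}

The random choice in Lemma~\ref{lem:pattern} can be avoided at the cost of a weaker exponent. Let $\alpha=1/(s-1)\le\alpha_0(B)$ for an integer $s$, and let $n\ge100/\alpha$ be a prime with $n\equiv1\pmod{2s}$. Set $q_0=0$. For $m\ne0$, set $q_m=1$ if $m$ is an $s$th power modulo $n$, and $q_m=-\alpha$ otherwise.

This vector is even, and $(n-1)/s\ge0.95\alpha n$ of its entries equal $1$. It is the average of the $s-1$ nontrivial multiplicative characters of order dividing $s$. Gauss sums have modulus $\sqrt n$, so $|\hat q_i|\le n^{-1/2}$ and $\|\bs q\|_{(k)}\le k/\sqrt n$.

Lemma~\ref{lem:channel} now gives an explicit channel of memory at most $\nu=\lceil250Kn/\gamma\rceil$, whose passbands are the $s$th power residues. It satisfies parts (b)--(d) of Theorem~\ref{thm:main}. It satisfies part (a) with $\epsilon=4\alpha$ for all $D\le\delta\sqrt n/3$, a bound of order $\sqrt\nu$.

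\section{Summary}

The lossless targets of \cite{ve} are as long as the channel. We have shown that, on some binary channels of bounded SNR and in steady state, this cannot be remedied by nonlinear targets, short feedback, or Volterra equalizers of order up to a constant times $\nu/\log^5\nu$. Such designs remove almost none of the variance of their targets, although the MAP detector is practically error free. Equalizers of order $O(\nu)$ succeed. Whether the logarithmic factor can be removed, and whether a similar gap occurs at moderate SNR, remain open.

\appendices

\section{Proof of Lemma~\ref{lem:local}}
\label{app:local}

Define $\mu$ as follows. Choose $m\ge1$ with probability $1/(m(m+1))$, and then choose $\lambda$ uniformly on the circle $|\lambda|^2=m/(1.2\alpha)$. Given a series $u(t)=\sum_{m\ge1}u_mt^m$, put $\tilde u(\lambda)=m(m+1)\,m!\,u_m\lambda^{-m}$ on the $m$th circle. Then $\int\tilde u(\lambda)e^{\lambda t}d\mu=u(t)$, coefficient by coefficient. Since $m!(e/m)^m\le e\sqrt m$,
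\begin{equation}
\int|\tilde u|^2e^{1.2\alpha|\lambda|^2}d\mu\le\sum_{m\ge1}e\,m^{3/2}(m+1)\,m!\,(1.2\alpha)^m|u_m|^2=O\Big(\sum_{m\ge1}m!\,\theta^m|u_m|^2\Big), \label{eq:fock}
\end{equation}
where $\theta=1.3\alpha$.

Let $M=\lfloor\pi^2/\theta\rfloor$, and let $\chi$ be the Taylor polynomial through degree $M$ of
\[
\frac t{\sinh t}=1+2\sum_{k\ge1}(-1)^k\Big(\sum_{l\ge1}\frac{(-1)^{l-1}}{l^{2k}}\Big)\Big(\frac t\pi\Big)^{2k}.
\]
Its coefficients satisfy $|\chi_i|\le2\pi^{-i}$. Let $u$ be either $\chi\cosh t-1$ or $1-\chi\sinh(t)/t$. Then $|u_m|\le\sum_{i\le\min(m,M)}2\pi^{-i}/(m-i)!$, so
\[
|u_m|\le2e^\pi\pi^{-m}\quad(m\le M),\qquad |u_{M+l}|\le2e^\pi\pi^{-M}/l!\quad(l\ge1).
\]
Use $\theta/\pi^2\le1/M$ and $\binom{M+l}{l}\le(M+1)^l$. The terms with $m>M$ in the last sum of \eqref{eq:fock} contribute
\[
O\Big(\frac{M!}{M^M}\sum_{l\ge1}\frac{((M+1)\theta)^l}{l!}\Big)=O(\sqrt M\,e^{-M}).
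\]
Since $M\ge7.59/\alpha-1$, this is $O(\alpha^2)$ even after multiplication by $K=e^{7/\alpha}$.

The second series has no terms of degree at most $M$. The first is even and has no constant term, so its terms of degree at most $M$ contribute
\[
O\Big(\sum_{m=2}^M\frac{m!}{M^m}\Big)=O(M^{-2})=O(\alpha^2).
\]
Taking $a$ and $b$ to be the two functions $\tilde u$ proves the lemma. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:tree}}
\label{app:tree}

We may assume $k\ge2$ and $r=0$, and by homogeneity $\|\bs\lambda\|=B=1$. Label the vertices $1,\dots,k$. Expanding each edge by (I3) gives $\Delta=\sum_{\bs d}\Delta_{\bs d}$. Here $\bs d=(d_2,\dots,d_k)$, and $\Delta_{\bs d}$ is the sum over trees with edge weights
\[
a_{lj}=\lambda_l\,c^{(d_j)}_{i_j-i_l}
\]
from parent $l$ to child $j$. By the triangle inequality it is enough to prove
\begin{equation}
\sum_{i_2,\dots,i_k}|\Delta_{\bs d}|^2\le O(1)^{k-1}\prod_{j\ge2}d_j^{-5}. \label{eq:treegoal}
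\end{equation}

\emph{A determinant bound.} Put $s_j=\sum_{l\ne j}a_{lj}$ and $\sigma_j^2=\sum_{l\ne j}|a_{lj}|^2$. By Tutte's matrix-tree theorem \cite{tutte}, $\Delta_{\bs d}$ is the determinant of the matrix indexed by $2,\dots,k$ with diagonal entries $s_j$ and other entries $-a_{lj}$. Hadamard's inequality gives
\[
|\Delta_{\bs d}|^2\le\prod_{j\ge2}(|s_j|^2+\sigma_j^2).
\]
Determinant bounds are used in a similar way to control cancellations in fermionic expansions \cite{lesniewski}. We may assume that every $\sigma_j$ is positive, since otherwise $\Delta_{\bs d}=0$.

\emph{A random order.} Let $\tau_1=0$, and let $\tau_2,\dots,\tau_k$ be independent and uniform on $(0,1)$. Put
\[
s_j^<=\sum_{l:\,\tau_l<\tau_j}a_{lj},\qquad \varrho_j=|s_j^<-\tau_js_j|/\sigma_j .
\]
Given $\tau_j$, the difference $s_j^<-\tau_js_j$ has mean $(1-\tau_j)a_{1j}$ and variance at most $\sigma_j^2-|a_{1j}|^2$. So $\rE\varrho_j^2\le1$. Also
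\[
|s_j|^2+\sigma_j^2\le\tau_j^{-2}(2+\varrho_j^2)(|s_j^<|^2+\sigma_j^2).
\]
Take logarithms, sum over $j$, average, and apply Jensen's inequality. Since $\rE\log\tau_j^{-2}=2$, we get
\begin{equation}
|\Delta_{\bs d}|^2\le(3e^2)^{k-1}\,\rE_{\bs\tau}\prod_{j\ge2}(|s_j^<|^2+\sigma_j^2). \label{eq:order}
\end{equation}

\emph{Profiles.} Say that position $i$ lies in cell $\lfloor i/n\rfloor$. The \emph{profile} of $(i_1,\dots,i_k)$ is the function $m(\cdot)$ that is zero on empty cells and equals $1+\lfloor k\sum|\lambda_l|^2\rfloor$ on an occupied cell, where the sum is over the vertices in that cell. Its values total at most $2k$. By (I3), $\sigma_j^2\le e_j(i_j)$, where
\[
e_j(i)=\frac{d_j^{-8}}{nk}\sum_{|w-\lfloor i/n\rfloor|\le d_j}m(w),\qquad \sum_ie_j(i)\le6d_j^{-7}.
\]

Fix $\bs\tau$ and a profile, and replace $\sigma_j^2$ by $e_j(i_j)$ in \eqref{eq:order}. The $j$th factor now depends only on $i_j$ and the positions of earlier vertices. Those positions are distinct, so (I3) gives $\sum_{i_j}|s_j^<|^2\le d_j^{-8}$. Drop the requirement that the positions have the given profile, and sum over them from the last vertex to the first. The result is at most $\prod_j7d_j^{-7}$.

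It remains to count the profiles for which $\Delta_{\bs d}$ can be nonzero. In that case the occupied cells are connected by edges of lengths at most $d_2,\dots,d_k$. On a line, the path through consecutive points is a minimum spanning tree for any increasing function of distance. So the product of the gaps between consecutive occupied cells is at most $G=\prod_jd_j$.

With $t$ occupied cells, the number of such gap sequences is at most $G^2(\sum_{g\ge1}g^{-2})^{t-1}\le2^kG^2$. There are at most $k$ choices for $t$ and at most $k$ choices for the rank of cell $0$. There are at most $\binom{2k}{t}\le4^k$ choices for the positive values of $m$. The number of profiles is therefore at most $k^28^k\prod_jd_j^2$, and \eqref{eq:treegoal} follows. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:pattern}}
\label{app:pattern}

Let $\set P$ be the polytope of even vectors $\bs q\in[-\alpha,1]^n$ with $\sum_mq_m=0$ and $|\hat q_i|\le20/\sqrt n$ for all $i$. On $\set P$ we have $q_m^2\le\alpha+(1-\alpha)q_m$, so $\|\bs q\|^2\le\alpha n$. Parseval's identity gives $\sum_i\hat q_i^2\le\alpha$. Hence at most $\alpha n/400$ of the constraints on $\hat q_i$ are tight at any point.

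Following \cite{lovett}, start at $\bs q(0)=0$ and run a Brownian motion within the smallest face of $\set P$ containing the current point. Thus $d\bs q=\Pi_t\,d\bs b$, where $\bs b$ is a standard Brownian motion in $\mathbb R^n$ and $\Pi_t$ projects orthogonally onto the directions of that face. The rank of $\Pi_t$ never increases. For $T=4000$,
\[
T\,\rE\operatorname{rank}\Pi_T\le\rE\|\bs q(T)\|^2\le\alpha n .
\]
With probability at least $0.9$, the rank of $\Pi_T$ is therefore at most $\alpha n/400$.

Suppose that $n'$ entries of $\bs q(T)$ lie strictly between $-\alpha$ and $1$. Counting constraints gives $\operatorname{rank}\Pi_T\ge n'/2-1-\alpha n/400$. On the event above, $n'\le0.01\alpha n+2$. The entries sum to zero, so the number equal to $1$ is at least $\alpha n/(1+\alpha)-n'\ge0.95\alpha n$. Thus $\bs q(T)$ is a band pattern.

Let $\bs b'$ be an independent Brownian motion. Then $\bs q(T)+\int_0^T(I-\Pi_t)\,d\bs b'$ has law $N(0,TI)$, and its conditional mean given $\bs b$ is $\bs q(T)$. By Jensen's inequality,
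\[
\rE\|\bs q(T)\|_{(k)}\le\sqrt T\,\rE\|\bs g\|_{(k)}
\]
for a standard Gaussian vector $\bs g$.

The Rademacher-sum estimate of Rudelson and Vershynin \cite[Sec.~3]{rv}, applied to the rows of the Fourier matrix, states that
\[
\rE\|\bs\varepsilon\|_{(k)}=O(\sqrt{k/n}\,\log^2n),\qquad 2\le k\le n,
\]
for a vector $\bs\varepsilon$ of independent uniform signs. Write $g_m=\varepsilon_m|g_m|$. The contraction principle gives
\[
\rE\|\bs g\|_{(k)}\le\rE\max_m|g_m|\cdot\rE\|\bs\varepsilon\|_{(k)}=O(\sqrt{k/n}\,\log^{5/2}n).
\]
By Markov's inequality, $\|\bs q(T)\|_{(k)}$ is at most twice its mean with probability at least $1/2$. Some outcome satisfies both requirements. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{forney} G.~D. Forney, Jr., ``Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.
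\bibitem{bcjr} L.~Bahl, J.~Cocke, F.~Jelinek, and J.~Raviv, ``Optimal decoding of linear codes for minimizing symbol error rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
\bibitem{falconer} D.~D. Falconer and F.~R. Magee, Jr., ``Adaptive channel memory truncation for maximum likelihood sequence estimation,'' \emph{Bell Syst. Tech. J.}, vol.~52, 1973.
\bibitem{rusek} F.~Rusek and A.~Prlja, ``Optimal channel shortening for MIMO and ISI channels,'' \emph{IEEE Trans. Wireless Commun.}, vol.~11, 2012.
\bibitem{benedetto} S.~Benedetto and E.~Biglieri, ``Nonlinear equalization of digital satellite channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~1, 1983.
\bibitem{duel} A.~Duel-Hallen and C.~Heegard, ``Delayed decision-feedback sequence estimation,'' \emph{IEEE Trans. Commun.}, vol.~37, 1989.
\bibitem{ve} R.~Venkataramani and M.~F. Erden, ``\emph{A posteriori} equivalence: A new perspective for design of optimal channel shortening equalizers,'' arXiv preprint, Oct. 2007.
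\bibitem{verdu} S.~Verd\'u, ``Computational complexity of optimum multiuser detection,'' \emph{Algorithmica}, vol.~4, 1989.
\bibitem{jalden} J.~Jald\'en and B.~Ottersten, ``On the complexity of sphere decoding in digital communications,'' \emph{IEEE Trans. Signal Process.}, vol.~53, 2005.
\bibitem{tanaka} T.~Tanaka, ``A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{reeves} G.~Reeves and H.~D. Pfister, ``Understanding phase transitions via mutual information and MMSE,'' arXiv:1907.02095, 2019.
\bibitem{schramm} T.~Schramm and A.~S. Wein, ``Computational barriers to estimation from low-degree polynomials,'' \emph{Ann. Statist.}, vol.~50, 2022.
\bibitem{montanari} A.~Montanari and A.~S. Wein, ``Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation,'' arXiv preprint, 2022.
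\bibitem{sohn} Y.~Sohn and A.~S. Wein, ``Sharp phase transitions in estimation with low-degree polynomials,'' in \emph{Proc. STOC}, 2025.
\bibitem{bandeira} A.~S. Bandeira, A.~El Alaoui, S.~B. Hopkins, T.~Schramm, A.~S. Wein, and I.~Zadik, ``The Franz--Parisi criterion and computational trade-offs in high dimensional statistics,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{yu} X.~Yu and I.~Zadik, ``Stable algorithms lower bounds for estimation,'' arXiv:2603.22192, 2026.
\bibitem{cioffi} J.~M. Cioffi, G.~P. Dudevoir, M.~V. Eyuboglu, and G.~D. Forney, Jr., ``MMSE decision-feedback equalizers and coding, Part I: Equalization results,'' \emph{IEEE Trans. Commun.}, vol.~43, 1995.
\bibitem{candes} E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{lovett} S.~Lovett and R.~Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol.~44, 2015.
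\bibitem{mao} S.~Mao, ``The polynomial-time low-degree conjecture is false,'' arXiv:2607.20318, 2026.
\bibitem{tutte} W.~T. Tutte, ``The dissection of equilateral triangles into equilateral triangles,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~44, 1948.
\bibitem{lesniewski} A.~Lesniewski, ``Effective action for the Yukawa$_2$ quantum field theory,'' \emph{Commun. Math. Phys.}, vol.~108, 1987.
\bibitem{rv} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.
\end{thebibliography}

\end{document}
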